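# Instability, not dimension: the minimal penalty for model selection on learning data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of learning are usually compared by maximizing the likelihood of one individual's choices and subtracting a multiple of the number of parameters. We show that this can miss the leading term of the correct penalty. That term is the volume expansion of the learning rule when it is replayed on the data, a finite-time sum of positive Lyapunov exponents. Penalizing it gives an oracle inequality on the whole learning curve for every smooth recursive model, with no assumption on the true behavior. For contextual bandits the term is explicit. It is negligible for the reward-driven Gradient Bandit and can be of order $\sqrt n$ over $n$ trials for rules driven by losses. Its constant cannot be lowered, and no other procedure avoids its order: two Gradient Bandit models can each be estimated at rate $n^{-1+o(1)}$, while their union has minimax rate $n^{-1/2}$. Finally, we find the limit law of the likelihood ratio of Exp3-IX fitted to random guesses, on which AIC and BIC select the wrong model with probability tending to one.

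## 1 INTRODUCTION

### 1.1 Fitting a Whole Learning Curve

To decide how an individual learns, one fits several learning rules to their $n$ choices and compares the fits by AIC or BIC (Wilson and Collins, 2019). The data are dependent and non-stationary, so the classical justifications of these criteria do not apply.

Aubert et al. (2025) proved an oracle inequality for an AIC-type criterion in this setting. For their two examples, Gradient Bandit and Exp3-IX, it covers only the first $O(\sqrt n)$ trials. They report in their Appendix B.3 that Gradient Bandit behaves well without this truncation, whereas vanishing probabilities prevented them from running Exp3-IX. This leaves open whether the truncation is needed, and which penalty is right when all the trials are used.

### 1.2 Rewards, Losses and Instability

Computing a likelihood means *replaying* the candidate rule on the recorded actions and feedback. Code two actions by $\xi_t=\pm1$, let $m_t$ be the predicted mean of $\xi_t$, and let $\eta$ be the learning rate. To first order, a reward and a loss produce the updates
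$$m_{t+1}=(1-\eta)m_t+\eta\xi_t\qquad\text{and}\qquad m_{t+1}=(1+\eta)m_t-\eta\xi_t .$$

The first recursion forgets its initial value. The second is unstable, and its only bounded solution is $m_t=\eta\sum_{j\ge0}(1+\eta)^{-j-1}\xi_{t+j}$. This solution contains the action $\xi_t$ that it is supposed to predict. Tuning one real parameter can place the replay on it and gain order $\eta$ in log-likelihood on every trial. The penalty must therefore measure instability.

### 1.3 Contributions

- In Section 3, we introduce a penalty computed from the Jacobians of the replay. We prove an oracle inequality for all smooth recursive models, without truncation, stability, or a lower bound on the probabilities (Theorem 1).
- In Section 3.1, we compute this penalty for partition-based contextual bandits. On every data set, the resulting criterion approximates the log marginal likelihood up to $O(\log n)$ (Theorem 3). For the reward-driven Gradient Bandit, the truncation is unnecessary.
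- In Section 4.1, we show that a learner driven by rewards and one driven by losses can be statistically indistinguishable. It follows that the leading constant of the penalty is minimal, and that its order is unavoidable for every estimator (Theorem 4).
- In Section 4.2, we obtain the limit law that replaces Wilks' theorem for Exp3-IX. For this model, the truncation is necessary up to a factor $\log^2n$ (Theorem 5).
- All proofs are in Appendix A.

### 1.4 Related Work

The closest works are Aubert et al. (2023, 2024, 2025). The first studies a truncated maximum likelihood estimator (MLE) for Exp3. The other two use penalties proportional to the dimension, with a factor polynomial in a uniform Lipschitz constant of the model. For an unstable replay, that constant grows exponentially with the horizon.

In time series analysis, stability of the replay is called invertibility (Straumann and Mikosch, 2006). Sorokin (2011) describes its failure in volatility models. Wintenberger (2013) and Blasques et al. (2018) obtain consistency for stationary data by excluding parameters that violate an empirical Lyapunov condition. We keep these parameters and determine their cost.

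Several related phenomena are classical.

- Chaotic systems have very irregular likelihoods (Berliner, 1991; Du and Smith, 2017).
- A non-invertible moving average has a Jacobian term in its likelihood, and has the same law as an invertible one in the Gaussian case (Lii and Rosenblatt, 1992). This is the linear prototype of Theorem 4.
- Sums of unstable exponents measure information in control theory (Nair and Evans, 2004).
- Myung et al. (2000) use Fisher volume to measure the complexity of cognitive models. In their regular setting, it corrects BIC by a bounded term.

The proof of Theorem 1 uses the change-of-measure method of Barron and Cover (1991) and Zhang (2006). Its geometric step is a finite-time volume lemma in the spirit of Bowen and Ruelle (1975), in which hyperbolicity is replaced by a shadowing constant of the kind used by Chow and Palmer (1992). The notion of a minimal penalty is due to Birgé and Massart (2007). The Gaussian process of Theorem 5 is known from random polynomials (Dembo et al., 2002).

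## 2 FRAMEWORK AND NOTATIONS

### 2.1 Notations

Let $n\ge3$, $K\ge2$ and $[K]=\{1,\dots,K\}$. The actions $A_1,\dots,A_n\in[K]$ are adapted to a filtration $(\mathcal F_t)$, and $p_t^\star=\mathbb P(A_t=\cdot\mid\mathcal F_{t-1})$. As in Aubert et al. (2025), the context of trial $t$ and the feedback that each action would receive are $\mathcal F_{t-1}$-measurable.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. The norm of a sequence of vectors is that of their concatenation. The standard basis of $\mathbb R^K$ is $(e_a)$.

### 2.2 Partial Log-likelihood and Stochastic Risk Functions

For a sequence $p=(p_t)$ of distributions on $[K]$, let $\ell_n(p)=\sum_{t\le n}\log p_t(A_t)$. With $H^2(p,p')=1-\sum_a\sqrt{p(a)p'(a)}$, define
$$\mathbf H_n^2(p)=\frac1n\sum_{t\le n}H^2(p_t^\star,p_t),\qquad \mathbf K_n(p)=\frac1n\sum_{t\le n}\mathrm{KL}(p^\star_t,p_t),\qquad \mathbf R_n(p)=\frac1n\sum_{t\le n}\log\sum_a\frac{p_t^\star(a)^2}{p_t(a)} .$$
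These are the average squared Hellinger distance, Kullback–Leibler divergence and Rényi divergence of order 2.

### 2.3 Recursive Models

A *recursive model* has a parameter $\theta\in[0,1]^d$ and an initial state $u\in\mathbb R^q$, with $q\ge1$. Put $\vartheta=(\theta,u)$ and $D=d+q$. The replay and its predictions are
$$h_1=u,\qquad h_{t+1}=F_t(\theta,h_t),\qquad p_{\vartheta,t}=\Pi_t(\theta,h_t).$$
The random map $F_t$ is $\mathcal F_t$-measurable and $\Pi_t$ is $\mathcal F_{t-1}$-measurable. The model lets $\vartheta$ range over a compact set $\Theta$, which may fix any of its coordinates.

**Assumption 1.** The maps $F_t$ and $\log\Pi_t(\cdot)(a)$ are $C^1$. There is a constant $B\ge1$ such that $\Theta\subset[0,1]^d\times[-B,B]^q$ and such that the following holds almost surely, for all $t$, $a$ and $\vartheta\in\Theta$. On $[0,1]^d\times\{h:\|h-h_t(\vartheta)\|\le1\}$, with the norm $\|\theta\|_\infty+\|h\|$:

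- $F_t$ is $B$-Lipschitz in $\theta$;
- $\partial_hF_t$ and $\log\Pi_t(\cdot)(a)$ are $B$-Lipschitz in $(\theta,h)$.

The assumption concerns a single update, and only $\log B$ enters our bounds. It covers softmax Q-learning, actor–critic rules and smooth recurrent networks with bounded inputs and weights.

## 3 A LYAPUNOV-TYPE CRITERION

Along the replay of $\vartheta$, let $J_t=\partial_hF_t(\theta,h_t)$, $\Phi_1=I$ and $\Phi_{t+1}=J_t\Phi_t$. The *volume expansion* is
$$V_n(\vartheta)=\frac12\log\det\sum_{t=1}^n\Phi_t^\top\Phi_t\ \ge 0 .$$

The *shadowing constant* $S_n(\vartheta)$ is the smallest $S\ge1$ such that, for every $f=(f_t)_{t<n}$, the system $v_{t+1}=J_tv_t+f_t$ has a solution with $\|v\|\le S\|f\|$. The initial value $v_1$ is free, so $S_n$ can be small even when the replay is very unstable.

Both quantities are computed from the data by linear algebra. The *complexity* of $\vartheta$ is
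$$\mathcal C_n(\vartheta)=V_n(\vartheta)+3D\log\big(4nDB\,S_n(\vartheta)\big).$$

**Theorem 1.** Let $\mathcal M$ be a countable family of recursive models satisfying Assumption 1, with weights such that $\sum_me^{-x_m}\le1$. Let $p^\star$ be arbitrary.

(i) With probability at least $1-\delta$, for all $m\in\mathcal M$ and $\vartheta\in\Theta_m$,
$$\ell_n(p^m_\vartheta)-\ell_n(p^\star)\le\mathcal C_n^m(\vartheta)+x_m+\log(e/\delta).$$

(ii) Let $\kappa\in(1,2]$ and $\mathrm{pen}(m,\vartheta)\ge\kappa\,(\mathcal C^m_n(\vartheta)+x_m)/n$. Let $\hat p$ be a measurable minimizer of $-\ell_n(p^m_\vartheta)/n+\mathrm{pen}(m,\vartheta)$ over $m$ and $\vartheta$. Then
$$2(\kappa-1)\,\mathbb E\,\mathbf H_n^2(\hat p)\le\inf_{m,\vartheta}\mathbb E\big[\mathbf K_n(p^m_\vartheta)+\mathrm{pen}(m,\vartheta)\big]+\frac1n ,$$
and
$$2(\kappa-1)\,\mathbb E\,\mathbf H_n^2(\hat p)\le\mathbb E\Big[\inf_{m,\vartheta}\big\{\mathbf R_n(p^m_\vartheta)+2\,\mathrm{pen}(m,\vartheta)\big\}\Big]+\frac2n .$$

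The theorem needs no stationarity. When the Jacobians are stationary, the complexity per trial has a familiar limit.

**Proposition 2.** Suppose that $(J_t)$ is a stationary ergodic sequence of invertible matrices with $\mathbb E\log^+\|J_1^{\pm1}\|<\infty$. Let $\chi_1,\dots,\chi_q$ be its Lyapunov exponents. Then, almost surely, $V_n/n\to\sum_i\max(\chi_i,0)$ and $(\log S_n)/n\to0$.

### 3.1 Partition-based Contextual Bandits

Partition the contexts into $N$ cells. Each cell has preferences $h\in\mathbb R^K$. When the context falls in that cell, the learner draws $A$ from $\pi=\mathrm{softmax}(h)$, receives feedback $g\in[0,1]$, and updates that cell by one of the following rules. Here $\Sigma=\mathrm{diag}(\pi)-\pi\pi^\top$.

| Rule | Increment of $h$ | Cost $\lambda_t$ of the trial |
|---|---|---|
| Gradient Bandit, reward $g$ | $\eta g(e_A-\pi)$ | $0$ |
| Gradient Bandit, loss $g$ | $-\eta g(e_A-\pi)$ | $\log\det(I+\eta g\Sigma)$ |
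| Exp3-IX, loss $g$ | $-\dfrac{\eta g}{\pi(A)+\gamma}e_A$ | $\log\Big(1+\dfrac{\eta g\,\pi(A)(1-\pi(A))}{(\pi(A)+\gamma)^2}\Big)$ |

The first rule has the usual sign convention (Mei et al., 2023), and the third is that of Neu (2015). Each cell has its own rule, its own initial preferences, and its own parameters $\eta\in[0,1]$ and $\gamma\in[1/n,1]$. We rescale $\gamma$ affinely to $[0,1]$. Set
$$\Lambda_n(\vartheta)=\sum_{t<n}\lambda_t,\qquad B=2n^2 .$$
Let $\mathcal B_j=[0,1]^d\times[-jB,jB]^{KN}$ for $j=1,2$, and let $\nu$ be the uniform law on $\mathcal B_2$.

**Theorem 3.** Let $K,N\le n$. The following holds for every sequence of contexts, actions and feedback.

(i) Assumption 1 holds on $\mathcal B_1$, and $\Lambda_n\le\mathcal C_n\le\Lambda_n+60KN\log n$.

(ii) The marginal likelihood satisfies
$$\max_{\vartheta\in\mathcal B_1}\{\ell_n(p_\vartheta)-\Lambda_n(\vartheta)\}-60KN\log n\ \le\ \log\int e^{\ell_n(p_\vartheta)}d\nu(\vartheta)\ \le\ \max_{\vartheta\in\mathcal B_2}\{\ell_n(p_\vartheta)-\Lambda_n(\vartheta)\}+KN .$$

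(iii) A cell visited $T$ times contributes at most $\eta T$ to $\Lambda_n$ under the second rule. Under the third rule with $\eta\le1/2$, it contributes at most $K(2\eta T+5\log n)$.

Theorem 1 therefore applies with the explicit penalty
$$\mathrm{pen}(m,\vartheta)=\frac\kappa n\big(\Lambda_n(\vartheta)+60KN_m\log n+x_m\big).\tag{1}$$

For the reward-driven Gradient Bandit, $\Lambda_n=0$. The remainder is then of order $N_m\log n/n$ over all $n$ trials, even for constant learning rates. The remainder in Aubert et al. (2025) is of order $N_m\log^2n/\sqrt n$, over the first $O(\sqrt n)$ trials.

Part (ii) takes the place of the approximation of Schwarz (1978). It identifies $\Lambda_n$ as the term that BIC omits, in every task.

## 4 NECESSITY OF THE PENALTY

Both lower bounds use a categorization task with two categories and one cell. The correct labels $Y_t$ are uniform on $\{1,2\}$ and independent of the past. The reward is $r_t=\mathbf 1_{A_t=Y_t}$ and the loss is $1-r_t$. This describes any cell in which the two categories are equally frequent and are presented at random.

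### 4.1 Rewards or Losses?

Let $\eta=\eta_n$ satisfy
$$n\eta/\log n\to\infty,\qquad \eta\sqrt n\to\theta_0\in[0,\infty).$$
The scaling of Aubert et al. (2025) is the case $\theta_0>0$. Consider two Gradient Bandits with learning rate $\eta$.

- The learner $p^+$ learns from its rewards and starts from the uniform distribution.
- The learner $p_u^-$ learns from its losses and starts with log-odds $u$.

Write $\mathbb P^+$ and $\mathbb P^-_u$ for the laws of the data $(A_t,Y_t)_{t\le n}$. Let $\bar{\mathbb P}^-$ be the mixture of $\mathbb P_u^-$ over $u\sim\mathcal N(0,2\eta)$. Define
$$\mathcal S^+=\{p^+\},\qquad\mathcal S^-=\{p_u^-:|u|\le\sqrt\eta\log n\}.$$
The initial biases allowed in $\mathcal S^-$ tend to zero. The minimax risk of a set $\mathcal S$ is $\mathcal R_n(\mathcal S)=\inf_{\tilde p}\sup_{p^\star\in\mathcal S}\mathbb E\,\mathbf H_n^2(\tilde p)$, where $\tilde p$ ranges over all functions of the complete data.

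**Theorem 4.** There is a numerical constant $c_0$ such that the following holds.

(i) $\limsup\mathrm{KL}(\bar{\mathbb P}^-,\mathbb P^+)\le c_0\theta_0^2$.

(ii) For every $\kappa<1$ and every sequence $b_n=o(n\eta)$,
$$\liminf\ \mathbb P^+\Big(\max_{p_u^-\in\mathcal S^-}\{\ell_n(p_u^-)-\kappa\Lambda_n(u)\}>\ell_n(p^+)+b_n\Big)\ge e^{-c_0\theta_0^2}.$$
For $\kappa=1$ and $b_n=122\log n$, the same probability is at most $1/n$.

(iii) $\mathcal R_n(\mathcal S^+)=0$ and $\mathcal R_n(\mathcal S^-)\le n^{-1+o(1)}$, whereas
$$\mathcal R_n(\mathcal S^+\cup\mathcal S^-)\asymp\eta .$$
The penalty (1), with $\kappa=2$ and $x_m=\log2$, attains this rate.

When $\theta_0=0$, no test separates $\mathbb P^+$ from $\bar{\mathbb P}^-$ asymptotically better than chance. Yet AIC and BIC declare that the individual learns from losses, with probability tending to one, when it learns from rewards. Fitting the learning rate and initial bias of both models does not change this, since the reward model gains only $O(\log n)$ by Theorem 1(i).

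Part (ii) shows that the minimal coefficient of $\Lambda_n$ is exactly one. Part (iii) applies to every method, including hold-out and Bayesian procedures. For $\theta_0>0$, no method has an oracle inequality with remainder $o(n^{-1/2})$ over these two models, although they have zero and one free parameter.

### 4.2 Exp3-IX Fitted to Random Guesses

A free initial state is not needed for overfitting. Consider Exp3-IX as parametrized by Aubert et al. (2025): it starts from the uniform distribution, and $\eta=\theta/\sqrt n$ with $\theta\in[0,R]$. Let $\gamma$ range over any nonempty compact subset of $[1/n,R/\sqrt n]$.

Suppose that the individual guesses uniformly at random. The model is then well specified, with $\theta=0$. For a Brownian motion $W$, let
$$G(\theta)=\int_0^\infty e^{-\theta s}\,dW_s,$$
and let $Z$ be the largest zero of $G$ in $(0,R]$.

**Theorem 5.** Almost surely, $Z$ exists and is positive. Let $T\le n$ satisfy $T/(\sqrt n\log^2n)\to\infty$. Let $\hat p$ be an MLE on the first $T$ trials, with learning-rate parameter $\hat\theta$. Then, in distribution,
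$$\Big(\hat\theta,\ \frac{\sqrt n}{T}\big(\ell_T(\hat p)-\ell_T(p^\star)\big)\Big)\longrightarrow\Big(Z,\ \frac Z4\Big).$$
Moreover, $\liminf\sqrt n\,\mathbb E\,\mathbf K_T(\hat p)\ge\mathbb E Z/4>0$.

On the full data, the spurious gain is thus of order $\sqrt n$. Any criterion that subtracts $O(\log^2n)$ from the log-likelihood prefers Exp3-IX to guessing with probability tending to one.

The risk bound $O(\log^2T/T)$ of Aubert et al. (2025, Theorem 3) is proved for $T$ of order $\sqrt n$. Theorem 5 shows that it cannot extend to $T\gg\sqrt n\log^2n$, even when all the true probabilities equal $1/2$.

### 4.3 Method Comparison and Limitations

The AIC-type bound of Aubert et al. (2025) controls the Kullback–Leibler risk when the probabilities are bounded below. Theorem 1 drops that condition and controls the Hellinger risk, as their hold-out bound does. Their hold-out bound compares candidates that are predictable from the past, so it does not conflict with Theorem 4(iii).

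The coefficient of $\Lambda_n$ is sharp, but the constants in front of $\log n$ are not, and we report no numerical calibration. The complexity $\mathcal C_n$ may be conservative for general chaotic rules, or when the initial state is fixed and there are fewer parameters than unstable directions. Theorems 4 and 5 concern two equally frequent categories. Our bandit results exclude Exp3 with $\gamma=0$.

## 5 CONCLUSION

The overfitting of a smooth learning rule is controlled by the volume expansion of its replay, together with a term that is logarithmic in its smoothness and shadowing constants. For the reward-driven Gradient Bandit, this justifies counting parameters on the whole learning curve. For rules driven by losses, the expansion can dominate, and the criterion must then subtract it with a coefficient of at least one. It remains to determine which experimental designs best separate learning from rewards and learning from losses.

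## References

Aubert, J., Lehéricy, L., and Reynaud-Bouret, P. (2023). On the convergence of the MLE as an estimator of the learning rate in the Exp3 algorithm. *ICML*. arXiv:2305.06660.

Aubert, J., Lehéricy, L., and Reynaud-Bouret, P. (2024). General oracle inequalities for a penalized log-likelihood criterion based on non-stationary data. arXiv:2405.10582.

Aubert, J., Köhler, L., Lehéricy, L., Mezzadri, G., and Reynaud-Bouret, P. (2025). Model selection for behavioral learning data and applications to contextual bandits. *AISTATS*. arXiv:2502.13186.

Azaïs, J.-M. and Wschebor, M. (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.

Barron, A. and Cover, T. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory*, 37.

Berliner, L. M. (1991). Likelihood and Bayesian prediction of chaotic systems. *J. Amer. Statist. Assoc.*, 86.

Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields*, 138.

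Blasques, F., Gorgi, P., Koopman, S. J., and Wintenberger, O. (2018). Feasible invertibility conditions and maximum likelihood estimation for observation-driven models. *Electron. J. Stat.*, 12. arXiv:1610.02863.

Bowen, R. and Ruelle, D. (1975). The ergodic theory of Axiom A flows. *Invent. Math.*, 29.

Chow, S.-N. and Palmer, K. (1992). On the numerical computation of orbits of dynamical systems: the higher dimensional case. *J. Complexity*, 8.

Dembo, A., Poonen, B., Shao, Q.-M., and Zeitouni, O. (2002). Random polynomials having few or no real zeros. *J. Amer. Math. Soc.*, 15.

Du, H. and Smith, L. A. (2017). Rising above chaotic likelihoods. *SIAM/ASA J. Uncertain. Quantif.*, 5.

Katok, A. and Hasselblatt, B. (1995). *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press.

Lii, K.-S. and Rosenblatt, M. (1992). An approximate maximum likelihood estimation for non-Gaussian non-minimum phase moving average processes. *J. Multivariate Anal.*, 43.

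Mei, J., Zhong, Z., Dai, B., Agarwal, A., Szepesvári, C., and Schuurmans, D. (2023). Stochastic gradient succeeds for bandits. *ICML*.

Myung, I. J., Balasubramanian, V., and Pitt, M. A. (2000). Counting probability distributions: differential geometry and model selection. *PNAS*, 97.

Nair, G. and Evans, R. (2004). Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.*, 43.

Neu, G. (2015). Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*.

Schwarz, G. (1978). Estimating the dimension of a model. *Ann. Statist.*, 6.

Sorokin, A. (2011). Non-invertibility criteria in some heteroscedastic models. arXiv:1104.3318.

Straumann, D. and Mikosch, T. (2006). Quasi-maximum-likelihood estimation in conditionally heteroscedastic time series: a stochastic recurrence equations approach. *Ann. Statist.*, 34.

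Wilson, R. and Collins, A. (2019). Ten simple rules for the computational modeling of behavioral data. *eLife*, 8.

Wintenberger, O. (2013). Continuous invertibility and stable QML estimation of the EGARCH(1,1) model. *Scand. J. Stat.*, 40.

Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, 34.

# SUPPLEMENTARY MATERIAL

## A PROOFS

Auxiliary notation is local to each subsection. The letters $c$ and $C$ denote positive constants that may change from line to line.

### A.1 Proof of Section 3

The main step bounds from below the volume of the parameters that make almost the same predictions as a given one.

**Lemma 6.** Under Assumption 1, let $\nu$ be uniform on $[0,1]^d\times[-2B,2B]^q$. Almost surely, for every $\vartheta\in\Theta$,
$$\nu\Big\{\vartheta':\ \max_{t\le n,\,a}\Big|\log\frac{p_{\vartheta',t}(a)}{p_{\vartheta,t}(a)}\Big|\le\frac1{2n}\Big\}\ \ge\ e^{-\mathcal C_n(\vartheta)} .$$

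*Proof.* Fix the data and $\vartheta=(\theta,u)$, with replay $h=(h_t)_{t\le n}$. Write $S=S_n(\vartheta)$, $V=V_n(\vartheta)$ and $\rho=(4nDBS)^{-1}$.

Define $\mathsf L:\mathbb R^{nq}\to\mathbb R^{(n-1)q}$ by $(\mathsf Lv)_t=v_{t+1}-J_tv_t$. This map is onto. Its kernel is the range of the matrix $\Phi$ obtained by stacking $\Phi_1,\dots,\Phi_n$. The matrix $U=\Phi(\Phi^\top\Phi)^{-1/2}$ is an isometry onto this kernel, and $\det(U^\top\Phi)=e^V$. The pseudo-inverse $\mathsf L^+$ satisfies
$$\mathsf L\mathsf L^+=I,\qquad U^\top\mathsf L^+=0,\qquad\mathsf L^+\mathsf L+UU^\top=I,\qquad\|\mathsf L^+\|\le S .$$

*Step 1: nearby replays.* Fix $\theta'\in[0,1]^d$ with $\|\theta'-\theta\|_\infty\le\rho^2$, and set
$$\mathsf N(v)_t=F_t(\theta',h_t+v_t)-F_t(\theta,h_t)-J_tv_t .$$
The sequence $h+v$ is a replay for $\theta'$ if and only if $\mathsf Lv=\mathsf N(v)$. Assumption 1 gives $\|\mathsf N(0)\|\le\sqrt nB\rho^2$. It also bounds the norm of the differential $\mathsf N'(v)$ by $2B\rho$ when $\|v\|\le\rho$.

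We have $S\sqrt nB\rho^2\le\rho/4$ and $2SB\rho=1/(2nD)\le1/2$. Hence, for each $w\in\mathbb R^q$ with $\|w\|\le\rho/4$, the map $v\mapsto Uw+\mathsf L^+\mathsf N(v)$ is a contraction of the ball $\{\|v\|\le\rho\}$ into itself. Its fixed point satisfies $\mathsf Lv=\mathsf N(v)$ and $U^\top v=w$.

Let $v(u')$ be the replay of $(\theta',u')$ minus $h$, and let $\mathcal U=\{u':\|v(u')\|\le\rho\}$. We have shown that the image of $\mathcal U$ under $\Psi(u')=U^\top v(u')$ contains the ball of radius $\rho/4$.

*Step 2: the Jacobian of $\Psi$.* For $u'\in\mathcal U$, let $E=\mathsf N'(v(u'))$ and $\tilde\Phi=\partial v/\partial u'$. Then $(\mathsf L-E)\tilde\Phi=0$ and $\tilde\Phi_1=I$. We claim that
$$|\det(U^\top\tilde\Phi)|=\left|\det\begin{pmatrix}\mathsf L-E\\U^\top\end{pmatrix}\right| .\tag{2}$$
To see this, take the identity matrix and replace its first block column by $\tilde\Phi$. The result has determinant one. Multiplying the square matrix in (2) by it on the right turns the first block column into $(0,U^\top\tilde\Phi)$. The last $n-1$ block columns of $\mathsf L-E$ form a triangular matrix with unit diagonal, which proves (2).

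The same identity holds with $E=0$ and $\Phi$ in place of $\tilde\Phi$. In that case, the inverse of the square matrix is $(\mathsf L^+\ \ U)$. Therefore
$$|\det\Psi'(u')|=e^V|\det(I-\mathsf L^+E)|\le e^V\Big(1+\frac1{2nD}\Big)^{nq}\le e^{V+1/2}.$$

*Step 3: volume.* The ball of radius $\rho/4$ contains a cube of side $2\rho^2$. Since $\mathrm{vol}\,\Psi(\mathcal U)\le\int_{\mathcal U}|\det\Psi'|$, we obtain $\mathrm{vol}\,\mathcal U\ge\rho^{2q}e^{-V}$.

Every $u'\in\mathcal U$ lies in $[-2B,2B]^q$. The log-probabilities of $(\theta',u')$ are within $2B\rho\le1/(2n)$ of those of $\vartheta$. The admissible $\theta'$ have volume at least $\rho^{2d}$, and the density of $\nu$ is $(4B)^{-q}\ge\rho^D$. By Fubini's theorem, the set in the statement has mass at least $\rho^{3D}e^{-V}$. ∎

*Proof of Theorem 1.* For $s\in[-1,1]$, define
$$Z_s(p)=\prod_{t\le n}\frac{(p_t(A_t)/p_t^\star(A_t))^s}{\sum_{a:\,p_t^\star(a)>0}p_t(a)^sp_t^\star(a)^{1-s}},\qquad \bar Z_s=\sum_me^{-x_m}\int Z_s(p^m_\vartheta)\,d\nu_m(\vartheta).$$
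For predictable $p$, each factor has conditional mean one. Thus $\mathbb E\bar Z_s\le1$ and $\mathbb E\log\bar Z_s\le0$.

On the set of Lemma 6, $\log Z_s$ differs from its value at $\vartheta$ by at most $|s|$. Hence, simultaneously for all $m$ and $\vartheta$,
$$\log Z_s(p^m_\vartheta)\le\log\bar Z_s+\mathcal C^m_n(\vartheta)+x_m+|s| .\tag{3}$$
For $s=1$ the denominators are at most one, so Markov's inequality gives (i).

For $s=1/\kappa\in[1/2,1)$, Hölder's inequality gives
$$\sum_ap_t(a)^sp_t^\star(a)^{1-s}\le\Big(\sum_a\sqrt{p_t(a)p_t^\star(a)}\Big)^{2(1-s)}\le e^{-2(1-s)H^2(p_t^\star,p_t)} .$$
Multiplying (3) by $\kappa$, we obtain for all $m$ and $\vartheta$
$$2(\kappa-1)n\mathbf H_n^2(p^m_\vartheta)\le\ell_n(p^\star)-\ell_n(p^m_\vartheta)+\kappa(\mathcal C^m_n(\vartheta)+x_m)+\kappa\log\bar Z_{1/\kappa}+1 .\tag{4}$$
Applying (4) to the minimizer yields
$$2(\kappa-1)n\mathbf H_n^2(\hat p)\le\inf_{m,\vartheta}\big\{\ell_n(p^\star)-\ell_n(p^m_\vartheta)+n\,\mathrm{pen}(m,\vartheta)\big\}+\kappa\log\bar Z_{1/\kappa}+1 .$$

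Fixing $(m,\vartheta)$ and taking expectations proves the first inequality of (ii). For the second, (3) with $s=-1$ gives, for all $m$ and $\vartheta$,
$$\ell_n(p^\star)-\ell_n(p^m_\vartheta)\le n\mathbf R_n(p^m_\vartheta)+n\,\mathrm{pen}(m,\vartheta)+\log\bar Z_{-1}+1 .$$
Insert this in the infimum and take expectations. ∎

**Lemma 7.** Let $M\ge1$, and consider the products $J_{t-1}\cdots J_s$ for $s\le t\le n$.

(a) If they all have norm at most $M$, then $S_n\le nM$ and $0\le V_n\le\frac q2\log(nM^2)$.

(b) If their inverses all have norm at most $M$, then $S_n\le nM$ and $0\le V_n-\log|\det\Phi_n|\le\frac q2\log(nM^2)$.

If the $J_t$ are block diagonal, then $V_n$ is the sum, and $S_n$ the maximum, of their values on the blocks.

*Proof.* Solve $v_{t+1}=J_tv_t+f_t$ forward from $v_1=0$ in case (a), and backward from $v_n=0$ in case (b). In both cases $\|v_t\|\le M\sum_s\|f_s\|\le M\sqrt n\|f\|$, so $S_n\le nM$.

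The matrix $\sum_t\Phi_t^\top\Phi_t$ lies between $I$ and $nM^2I$ in case (a). It lies between $\Phi_n^\top\Phi_n$ and $nM^2\Phi_n^\top\Phi_n$ in case (b). The last claim follows from the definitions. ∎

*Proof of Proposition 2.* We use the Oseledets–Pesin reduction theorem (Katok and Hasselblatt, 1995, Theorem S.2.10). For each $\varepsilon>0$, it almost surely provides invertible matrices $Q_t$ with $\log\|Q_t^{\pm1}\|=o(t)$ such that $Q_{t+1}J_tQ_t^{-1}$ is block diagonal. There is one block for each distinct exponent $\chi$. Its size is the multiplicity of $\chi$, and its singular values lie in $[e^{\chi-\varepsilon},e^{\chi+\varepsilon}]$.

This change of coordinates alters $V_n$ and $\log S_n$ by $o(n)$. Apply Lemma 7 with $M=e^{\varepsilon n}$, using (a) when $\chi\le0$ and (b) when $\chi>0$. Then let $\varepsilon\to0$. ∎

### A.2 Proof of Section 3.1

*Proof of Theorem 3.* (i) The Jacobian is the identity outside the visited cell. On that cell, for the three rules respectively, it equals
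$$I-\eta g\Sigma,\qquad I+\eta g\Sigma,\qquad I+k\,e_A(e_A-\pi)^\top\quad\text{with }k=\frac{\eta g\,\pi(A)}{(\pi(A)+\gamma)^2}\le\frac n4 .$$
Differentiating these expressions and the updates, and using $\gamma\ge1/n$, gives Assumption 1 with $B=2n^2$.

Since $0\preceq\Sigma\preceq I$, the first rule satisfies Lemma 7(a) and the second satisfies Lemma 7(b), both with $M=1$. The third Jacobian has determinant $1+k(1-\pi(A))=e^{\lambda_t}$ and inverse
$$I-\frac{k}{1+k(1-\pi(A))}\,e_A(e_A-\pi)^\top .$$
This inverse is a stochastic matrix. Products of stochastic matrices are stochastic, so Lemma 7(b) holds with $M=\sqrt K$.

It follows that $S_n\le n^{3/2}$ and $0\le V_n-\Lambda_n\le KN\log n$. Also $D\le2KN\le2n^2$, so $4nDBS_n\le16n^{6.5}\le n^{9.1}$. Hence $\Lambda_n\le\mathcal C_n\le\Lambda_n+56KN\log n$.

(ii) Lemma 6 bounds the log marginal likelihood below by $\ell_n(p_\vartheta)-\mathcal C_n(\vartheta)-1/2$ for every $\vartheta\in\mathcal B_1$. This gives the first inequality.

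For the second, fix $\theta$. Map $u$ to the vector made of the time-$n$ states of the loss-driven cells and the initial states of the other cells. Its Jacobian determinant is $e^{\Lambda_n}$.

This map is injective. Indeed, the second update is the gradient of a strictly convex function, and the third changes a single coordinate by a strictly increasing function of that coordinate. Each update moves a coordinate by at most $n$, so the image of $[-2B,2B]^{KN}$ lies in $[-3B,3B]^{KN}$. By change of variables, $\int e^{\Lambda_n}d\nu\le(3/2)^{KN}$. Writing $e^{\ell_n}=e^{\ell_n-\Lambda_n}e^{\Lambda_n}$ concludes.

(iii) For the second rule, $\lambda_t\le\eta\,\mathrm{tr}\,\Sigma\le\eta$.

For the third, index the visits to the cell by $t$, and let $y_t=\eta g_t/(\pi_t(A_t)+\gamma)$. Then $\lambda_t\le y_t$ and
$$\log\pi_{t+1}(a)=\log\pi_t(a)-y_t\mathbf 1_{A_t=a}-\log\big(1-\pi_t(A_t)(1-e^{-y_t})\big)\le\log\pi_t(a)-y_t\mathbf 1_{A_t=a}+2\eta .$$
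Fix $a$, and let $s$ be the last visit, if any, with $A_s=a$ and $\pi_s(a)\ge n^{-3}$.

- By the display, the choices of $a$ before $s$ cost at most $2\eta T+3\log n$ in total.
- Visit $s$ costs at most $\log(1+n/4)\le\log n$.
- Every other choice of $a$ costs at most $k\le n^{-3}/\gamma^2\le1/n$.

Summing over $a$ gives the bound. ∎

### A.3 Proof of Section 4.1

*Proof of Theorem 4.* Let $\beta=2\eta$, $a_t=\mathbf 1_{A_t=1}$, $\sigma(x)=1/(1+e^{-x})$ and $\phi=\sigma'$. Replayed on the same data, the log-odds of $p^+$ and $p_u^-$ are
$$x_{t+1}=x_t+\beta r_t(a_t-\sigma(x_t)),\quad x_1=0,\qquad y_{t+1}=y_t-\beta(1-r_t)(a_t-\sigma(y_t)),\quad y_1=u .$$
Set $z_t=y_t-x_t$ and $s_t=r_t\sigma(x_t)+(1-r_t)\sigma(y_t)$. Then $z_{t+1}=z_t-\beta(a_t-s_t)$.

*Step 1: two joint laws for $u$ and the data.* Under $P$, let $u\sim\mathcal N(0,\beta)$ and draw the data from $\mathbb P_u^-$.

Under $Q$, draw the data from $\mathbb P^+$, and independently draw the *final* difference $z_{n+1}\sim\mathcal N(0,\beta)$. This determines $u$, because $u\mapsto z_{n+1}$ is an increasing diffeomorphism of $\mathbb R$, with derivative $e^{\Lambda_{n+1}(u)}$.

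The data have law $\bar{\mathbb P}^-$ under $P$ and $\mathbb P^+$ under $Q$. By change of variables,
$$\log\frac{dP}{dQ}=\ell_n(p_u^-)-\ell_n(p^+)+\frac{z_{n+1}^2-z_1^2}{2\beta}-\Lambda_{n+1}(u).\tag{5}$$
The log-likelihood ratio of trial $t$ is $a_tz_t-\int_{x_t}^{y_t}\sigma$. When we expand $z_{t+1}^2-z_t^2$, the terms $a_tz_t$ cancel. So (5) equals $\sum_{t\le n}w_t$, where
$$w_t=s_tz_t-\int_{x_t}^{y_t}\sigma+\frac\beta2(a_t-s_t)^2-\log\big(1+\beta(1-r_t)\phi(y_t)\big).$$

*Step 2: moments of $z_t$.* Let $\mathbb E_t$ be expectation under $P$ given $u$ and the first $t-1$ trials. Under it, $a_t$ and $r_t$ are independent Bernoulli variables with means $\sigma(y_t)$ and $1/2$.

Write $z=z_t$, $\zeta=z_{t+1}-z_t$, $\phi=\phi(y_t)$ and $\Delta=\sigma(y_t)-\sigma(x_t)$. Then $\Delta$ has the sign of $z$, and
$$|\zeta|\le\beta,\qquad\mathbb E_t\zeta=-\frac{\beta\Delta}2,\qquad\mathbb E_t\zeta^2=\beta^2\Big(\phi+\frac{\Delta^2}2\Big),\qquad|\Delta|\ge\frac\phi2\min(|z|,1).$$
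The last bound follows from $|\phi'|\le\phi$. For an integer $j\ge1$ and small $\beta$, Taylor's formula gives
$$\mathbb E_t[z_{t+1}^{2j}]-z^{2j}\le-j\beta|\Delta||z|^{2j-1}+C_j\beta^2(\phi+\Delta^2)(|z|+\beta)^{2j-2}\le-\frac\beta2|\Delta||z|^{2j-1}+C_j\beta^{j+1}.$$
For the second inequality, note that $\phi+\Delta^2\le3|\Delta|/\min(|z|,1)$. The negative term therefore absorbs the positive one when $|z|$ exceeds a large multiple of $\sqrt\beta$. Otherwise the positive term is $O(\beta^{j+1})$.

Summing over time, and using $n\beta\ge1$, we obtain
$$\mathbb E_u^-z_t^{2j}\le u^{2j}+C_jn\beta^{j+1}\quad(t\le n+1),\qquad\sum_{t\le n}\mathbb E_P\big[\phi(y_t)z_t^4\mathbf 1_{|z_t|\le1}\big]\le Cn\beta^2 .\tag{6}$$
Since $n\beta^2$ is bounded, the cases $j=5$ and $j=2$ give
$$\mathbb E_Pz_t^{10}=O(\beta^4),\qquad\mathbb E_Pz_t^2=O\big(\beta\sqrt{n\beta}\big).\tag{7}$$

*Step 3: proof of (i).* Work first on $\{|z|\le1\}$, where all implicit constants are numerical. There $\Delta=\phi z+O(\phi z^2)$. Put $\mathcal E_t=\phi z^4+\beta^2$, so that $\beta\phi z^2\le\mathcal E_t$. The error formula for the trapezoidal rule and $|\phi''|\le\phi$ give
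$$\mathbb E_tw_t=\frac{\sigma(x_t)+\sigma(y_t)}2z-\int_{x_t}^{y_t}\sigma+\frac\beta2\Big(\phi+\frac{\Delta^2}2\Big)-\frac12\log(1+\beta\phi)=\frac{\phi'(y_t)z^3}{12}+O(\mathcal E_t).$$

We remove the cubic term by telescoping. Let $k=1-2\sigma$, so that $\phi'=k\phi$. The function $k$ and its derivatives are bounded. The increment $y_{t+1}-y_t$ has conditional mean zero and variance $\beta^2\phi/2$. Hence both $|\mathbb E_t[k(y_{t+1})-k(y_t)]|$ and $\mathbb E_t|(k(y_{t+1})-k(y_t))\zeta|$ are $O(\beta^2\phi)$. Expanding the products gives
$$\mathbb E_t[k(y_{t+1})z_{t+1}]-k(y_t)z=-\tfrac\beta2\phi'(y_t)z+O(\mathcal E_t),$$
$$\mathbb E_t[k(y_{t+1})z_{t+1}^3]-k(y_t)z^3=-\tfrac{3\beta}2\phi'(y_t)z^3+3\beta^2\phi'(y_t)z+O(\beta\mathcal E_t).$$
With $\Gamma_t=k(y_t)(z_t^3/\beta+6z_t)/18$, it follows that
$$\mathbb E_t[w_t+\Gamma_{t+1}-\Gamma_t]=O(\mathcal E_t).$$

On $\{|z_t|>1\}$, the left side is $O(|z_t|^3/\beta)$. By (7), these events contribute $O(n\beta^3)=o(1)$ in total. Also by (7), $\mathbb E_P|\Gamma_t|=O(\beta^{1/5})$. Summing over $t$ and using (6), we get
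$$\mathrm{KL}(P,Q)\le c_0n\eta^2+o(1).\tag{8}$$
Passing to the marginal laws of the data proves (i).

*Step 4: proof of (ii).* Under $P$, the negative part of $\log(dP/dQ)$ has mean at most one. So (8) shows that $\log(dP/dQ)=O_P(1)$. By (5) and (7),
$$\ell_n(p_u^-)-\ell_n(p^+)=\Lambda_n(u)+o_P(n\eta).\tag{9}$$

Under $P$, $(y_t)$ is a martingale with variance at most $\beta+n\beta^2$. Doob's inequality gives $\max_t|y_t|=O_P(1)$. Since $\Lambda_n(u)\ge\frac\beta2\min_t\phi(y_t)\sum_{t<n}(1-r_t)$, we have
$$n\eta/\Lambda_n(u)=O_P(1).\tag{10}$$
Moreover $P(|u|\le\sqrt\eta\log n)\to1$. Hence the event in (ii), which depends only on the data, has $P$-probability tending to one.

For any event $E$, with $\mathrm{ent}$ the binary entropy, data processing gives
$$P(E)\log\frac1{Q(E)}\le\mathrm{KL}(P,Q)+\mathrm{ent}(P(E)).\tag{11}$$
Together with (8), this proves the first claim. The second follows from Theorems 1(i) and 3(i) with $\delta=1/n$.

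*Step 5: the risk of the union.* Theorems 1 and 3 give the upper bound $O(\eta+\log n/n)=O(\eta)$.

For the lower bound, let $\mathsf h^2(p,p')=n^{-1}\sum_tH^2(p_t,p'_t)$, which is a squared metric. We have
$$\ell_n(p_u^-)-\ell_n(p^+)=\sum_t\mathrm{KL}(p^-_{u,t},p_t^+)+\sum_tz_t(a_t-\sigma(y_t)).$$
By (7), the last sum is a martingale with variance $O((n\beta)^{3/2})$, so it is $o_P(n\eta)$.

By (7) again, $\max_t|z_t|\le1$ with probability tending to one. On that event, $\mathrm{KL}(p^-_{u,t},p_t^+)$ and $H^2(p^-_{u,t},p_t^+)$ are both comparable to $\phi(y_t)z_t^2$. Then (9) and (10) provide $c_1>0$ such that, for large $n$,
$$P\big(p_u^-\in\mathcal S^-,\ \mathsf h^2(p_u^-,p^+)\ge c_1\eta\big)\ge3/4 .$$

Suppose that $\tilde p$ has risk at most $c_1\eta/16$ throughout $\mathcal S^-$. Markov's inequality and the triangle inequality give $P(\mathsf h^2(\tilde p,p^+)\ge c_1\eta/4)\ge1/2$. By (8) and (11), this event has $\mathbb P^+$-probability bounded away from zero. So the risk of $\tilde p$ at $p^+$ is at least $c\eta$.

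*Step 6: the risk of each model.* The set $\mathcal S^+$ is a singleton, so its risk is zero. For $\mathcal S^-$, use $\tilde p=p^-_{\tilde u}$, where $\tilde u$ solves $z_{n+1}(\tilde u)=0$. For the true $u$, put
$$v_t=y_t(\tilde u)-y_t(u),\qquad I_t=v_t\big(\sigma(y_t(\tilde u))-\sigma(y_t(u))\big).$$
Here $I_t$ is the symmetrized Kullback–Leibler divergence, so $I_t\ge H^2(p^-_{u,t},\tilde p_t)$. The recursion gives $v_{t+1}^2\ge v_t^2+2\beta(1-r_t)I_t$, and $v_{n+1}=-z_{n+1}(u)$.

Neither state moves on a correct trial. Let $L$ be one plus the length of the longest run of correct trials. Then
$$n\mathbf H_n^2(\tilde p)\le L\Big(\sum_{t\le n}(1-r_t)I_t+I_{n+1}\Big)\le\frac{L\,z_{n+1}(u)^2}{\beta} .$$
The $r_t$ are fair coins, so $\mathbb EL^2\le C\log^2n$. By the Cauchy–Schwarz inequality and (6), the expectation of the right side is at most $C_j\log n\,(\log^2n+n^{1/j})$ for every $j\ge2$, uniformly over $\mathcal S^-$. ∎

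### A.4 Proof of Section 4.2

*Proof of Theorem 5.* Let $\tau=\sqrt n$ and $\omega=T/\tau$, so that $\omega/\log^2n\to\infty$. Code the actions $1,2$ by $\xi_t=+1,-1$, and let $g_t=1-r_t$. The pairs $(\xi_t,g_t)$ are i.i.d. and uniform on $\{\pm1\}\times\{0,1\}$. Extend them to all $t\ge1$.

With $m_t=2\pi_t(1)-1$, the log-likelihood ratio against $p^\star$ is $\mathcal L=\sum_{t\le T}\log(1+\xi_tm_t)$. The Exp3-IX update is exactly
$$m_{t+1}=(1+\alpha_t)m_t-\alpha_t\xi_t,\qquad\frac{\alpha_t}{1+\alpha_t}=\pi_t(A_t)\Big(1-e^{-\eta g_t/(\pi_t(A_t)+\gamma)}\Big),\qquad m_1=0 .$$
For large $n$, we always have $0\le\alpha_t\le2\eta$. When $|m_t|\le1/2$, we have $\alpha_t=\eta g_t(1+O(1/\tau))$. All the estimates below are uniform in $\gamma$.

*Step 1: a uniform upper bound.* For $s\le T$, consider Exp3-IX with a free initial state, modified so that outside $[s,T]$ it does not update and predicts uniformly. The proof of Theorem 3(i) and (iii) applies to this model unchanged.

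Use (4) with $\kappa=2$, Markov's inequality, a union bound over $s$, and $H^2(p_t^\star,\pi_t)\ge m_t^2/8$. With probability tending to one, for all $s\le T$ and all parameters,
$$\sum_{t=s}^T\log(1+\xi_tm_t)\le8\eta(T-s+1)+C\log n-\frac14\sum_{t=s}^Tm_t^2 .\tag{12}$$

*Step 2: the bounded solution.* Fix $r\in(0,R)$. In Steps 2 and 3 we take $\theta\in[r,R]$, and constants may depend on $r$ and $R$.

Let $b=\eta/(1+\eta)$. Let $\xi_{t,0},\xi_{t,1},\dots$ be the actions on the successive error trials from time $t$ onward. They are i.i.d. signs. Define $\bar m_t=b\sum_{j\ge0}(1-b)^j\xi_{t,j}$. Then
$$\bar m_t=(1-bg_t)\bar m_{t+1}+bg_t\xi_t,\qquad\text{that is,}\qquad\bar m_{t+1}=(1+\eta g_t)\bar m_t-\eta g_t\xi_t .\tag{13}$$

Since $|\partial_\theta\bar m_t|\le2/r$, bounds on a grid of mesh $n^{-3}$ extend to $[r,R]$. With probability tending to one, the following bounds hold uniformly in $\theta$.

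- By Hoeffding's inequality, $|\bar m_t|\le C\sqrt{\log n/\tau}$ for all $t\le T+1$.
- By the same inequality, the sums of $\xi_t$ and of $g_t-1/2$ over any interval $I\subset[T]$ are $O(\sqrt{|I|\log n})$.
- For all $s\le T$, the sums over $t\le s$ of $\xi_t\bar m_{t+1}$, of $g_t\xi_t\bar m_{t+1}$ and of $(g_t-1/2)\bar m_{t+1}^2$ are $O(\sqrt\omega\log n)=o(\omega)$.

For the last bound, clip $\bar m_{t+1}$ at the level given by the first. The summands are then bounded martingale differences in reversed time, and Azuma's inequality applies.

From (13),
$$\xi_t\bar m_t=bg_t+(1-bg_t)\xi_t\bar m_{t+1},\qquad\frac{\bar m_t^2-\bar m_{t+1}^2}{b}=-(2-b)g_t\bar m_{t+1}^2+bg_t+2(1-b)g_t\xi_t\bar m_{t+1}.$$
Summing these identities gives, uniformly in $s\le T$ and $\theta$,
$$\sum_{t\le s}\xi_t\bar m_t=\frac{\eta s}2+o(\omega),\qquad\sum_{t\le s}\bar m_t^2=\frac{\eta s}2+o(\omega).\tag{14}$$

*Step 3: the replay follows $\bar m$ or escapes for good.* Work on the events of Steps 1 and 2. Let $z_t=m_t-\bar m_t$ and $\varrho=\tau^{-3/4}$. Whenever $|m_t|\le1/2$,
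$$z_{t+1}=(1+\eta g_t)z_t+O(\eta g_t/\tau).\tag{15}$$
Let $s^*$ be the first $t\le T$ with $|z_t|>\varrho$, or $T+1$ if there is none. For $s^*\le t\le T$, the sign of $z_t$ is constant and
$$|z_t|\ge\min\Big(\frac14,\ \varrho\prod_{j=s^*}^{t-1}(1+\eta g_j/2)\Big).$$
This follows by induction. If $|m_t|\le1/2$, use (15) and $1/\tau=o(\varrho)$. If $|m_t|>1/2$, then $z_t$ and $z_{t+1}$ both have the sign of $m_t$ and absolute value at least $1/4$.

Consequently, $|m_t|\ge1/5$ for $t\ge s^*+C\tau\log n$. By (12), the trials from $s^*$ onward contribute at most $C\log n$ to $\mathcal L$.

Before $s^*$, we have $|z_t|\le\varrho$ and $|z_{t+1}-z_t|\le C\varrho/\tau$. Summation by parts on blocks of length $\lceil\tau\rceil$ gives
$$\sum_{t<s^*}\xi_tz_t=O\big(\omega\varrho\sqrt{\tau\log n}\big)=o(\omega).$$
The sums over $t<s^*$ of $|m_t^2-\bar m_t^2|$ and of $|m_t|^3$ are also $o(\omega)$. Expanding the logarithm and using (14), we obtain
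$$\mathcal L\le\frac{\eta s^*}4+o(\omega),\qquad\text{and}\qquad\mathcal L=\frac{\theta\omega}4+o(\omega)\ \text{ if }s^*=T+1 .\tag{16}$$
Since $\mathrm{KL}(p_t^\star,\pi_t)\ge m_t^2/2$, we also obtain
$$T\,\mathbf K_T\ge\frac{\eta s^*}4-o(\omega)\ge\mathcal L-o(\omega).\tag{17}$$

*Step 4: the initial condition.* We have $z_1=-\theta G_n(\theta)/\sqrt\tau$, where
$$G_n(\theta)=\tau^{-1/2}\sum_{j\ge0}(1+\theta/\tau)^{-j-1}\xi_{1,j}.$$
Its covariance tends to $1/(\theta+\theta')$, which is that of $G$. Lindeberg's theorem gives convergence of the finite-dimensional laws. Tightness holds because $\mathbb E\,G_n'(\theta)^2$ is locally bounded, uniformly in $n$. Thus $G_n\to G$ in distribution, locally uniformly on $(0,\infty)$.

The Gaussian process $e^{v/2}G(e^v)$ is stationary with correlation $1/\cosh(v/2)$. It is therefore ergodic, and it changes sign infinitely often as $v\to-\infty$. So $Z$ exists and is positive.

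Bulinskaya's lemma states that a $C^1$ process with locally bounded one-dimensional densities almost surely has no zero at which its derivative vanishes (Azaïs and Wschebor, 2009, Chapter 1). Hence $G$ changes sign at $Z$. Also $Z<R$ almost surely.

Let $Z_n$ be the largest zero of $G_n$ in $(0,R]$, or $0$ if there is none. By the continuous mapping theorem, $Z_n\to Z$ in distribution. Given $\varepsilon>0$, we can therefore choose $r$, then $\delta<\min(r,\varepsilon)$, then $c>0$, so that the following holds with probability at least $1-\varepsilon$ for large $n$:

- $40r<Z_n<R-\delta$;
- $|G_n|\ge c$ on $\{Z_n-\delta\}\cup[Z_n+\delta,R]$;
- $G_n(Z_n-\delta)$ and $G_n(Z_n+\delta)$ have opposite signs.

*Step 5: conclusion.* Work also on this last event. Wherever $\theta\ge r$ and $|G_n(\theta)|\ge c$, we have $|z_1|>\varrho$, so $s^*=1$.

Fix any admissible $\gamma$. By Step 3, $z_T$ has opposite signs at $\theta=Z_n\pm\delta$. By continuity, it vanishes at some $\theta$ in between, and there $s^*=T+1$. So (16) gives
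$$\max\mathcal L\ge(Z_n-\delta)\omega/4-o(\omega).$$

Conversely, (16) gives $\mathcal L\le o(\omega)$ for $\theta\ge Z_n+\delta$, and $\mathcal L\le\theta\omega/4+o(\omega)$ for $\theta\in[r,R]$. For $\theta\le r$, (12) gives $\mathcal L\le8r\omega+o(\omega)$, which is below the maximum because $Z_n-\delta>39r$.

Hence $|\hat\theta-Z_n|$ and $|\max\mathcal L/\omega-Z_n/4|$ are both at most $\delta+o(1)$. As $\varepsilon$ is arbitrary, this proves the convergence in distribution. Finally, (17) gives $\sqrt n\,\mathbf K_T(\hat p)\ge Z_n/4-o_P(1)$, and Fatou's lemma gives the bound in expectation. ∎
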